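\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\newcommand{\x}{{\bf x}}
\newcommand{\y}{{\bf y}}
\newcommand{\uu}{{\bf u}}
\newcommand{\w}{{\bf w}}
\newcommand{\q}{{\bf q}}
\newcommand{\0}{{\bf 0}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\SOL}{\mathrm{SOL}}

\begin{document}
\title{A Direct Proof of the Boundedness Theorem for the Tensor Complementarity Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Song and Yu characterized R$_0$-tensors by the boundedness of all solution sets of the tensor complementarity problem, and also by the boundedness of a larger family of level sets. Their proof and its later variants argue by contradiction, passing to a limit along a normalized unbounded sequence. In this paper, the whole theorem is derived from one inequality, obtained by evaluating the constraints on the unit simplex. The proof needs no sequences and no lemmas, and it gives a radius for every level set. The same inequality yields the openness of the class of R$_0$-tensors and the local boundedness of the solution map.
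\vspace{3mm}

\noindent{\bf Key words:} Tensor complementarity, R$_0$-tensor, level set, boundedness.
\vspace{3mm}

\noindent{\bf AMS subject classifications (2020):} 90C33, 15A69.
\end{abstract}

\section{Introduction}

A basic question about a nonlinear complementarity problem is whether its solutions stay in a bounded region, since existence proofs and convergence proofs often start from such a bound. For the linear complementarity problem the answer is classical: the matrices whose solution sets are all bounded are the R$_0$-matrices (Cottle, Pang and Stone \cite[Section 3.9]{CPS}). On the quantitative side, Mathias and Pang \cite{MP} bounded the solution for a P-matrix by a min-max constant, and Mangasarian and Ren \cite{MR} obtained error bounds from residuals, one of which measures the violation of the defining inequalities.

The tensor complementarity problem and R$_0$-tensors were introduced by Song and Qi \cite{SQ14}. Song and Yu \cite[Theorem 3.3]{SY} extended the matrix theorem to this setting. Their result, which is the main theorem considered here, says that the R$_0$ property is equivalent both to the boundedness of all solution sets and to the boundedness of all the level sets $\Gamma(\q,s,t)$ defined in (\ref{eq:gamma}). They suppose that a level set is unbounded, normalize a divergent sequence in it, extract a convergent subsequence, and pass to the limit in the constraints.

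Gowda \cite[Proposition 2.1]{G} treated polynomial maps, and his is the shortest form of this argument that we know. It uses the equation $\min\{\x,F(\x)\}=\0$, so it concerns the solution sets and not the level sets. Pham and Nguyen \cite[Proposition 4.3]{PN} used the same argument for pairs of polynomial maps. They also noted without proof that the R$_0$ property amounts to a growth condition on the min map \cite[Remark 4.2]{PN}. Hieu \cite[Proposition 3.1, Theorem 3.1]{H} applied the sequence argument twice, to show that R$_0$-tensors form an open set and that the solution map is locally bounded. Explicit bounds on solutions were given for strictly semi-positive tensors by Song and Yu \cite{SY} and by Song and Qi \cite{SQ17}. As we recall it, the paper of Xu and Huang \cite{XH} also bounds the solutions for R$_0$-tensors. We have not been able to consult it, and we claim no priority for the existence of such a bound.

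In this paper, we prove the full theorem of Song and Yu by a direct estimate. Inside the nonnegative orthant, a level set is defined by $n+1$ inequalities. The R$_0$ property says that the largest of their leading terms is positive on the unit simplex, and the minimum of this largest term bounds the level set at once. Minimizing a homogeneous expression over unit vectors is a standard device, which we take from \cite{MP} and from the constant $\beta(\A)$ of \cite{SY}, and our expression is a violation residual of the kind used in \cite{MR}. The simplification comes from applying the device to the inequalities of the level set themselves, so that no reformulation or limit is needed.

Section 2 fixes the notation. In Section 3, we prove the theorem, deduce the results of Gowda and Hieu from the same inequality, and for completeness give a self-contained account of the bounds of \cite{SY} for strictly semi-positive tensors. Sections 4 and 5 contain two questions and a summary.

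\section{Preliminaries}

Let $m\ge2$ and $n\ge1$ be integers and $I_n:=\{1,\dots,n\}$. Inequalities between vectors are componentwise, and $\|\cdot\|_p$ is the usual $p$-norm. The vector $\x_+$ has components $\max\{x_i,0\}$, and for $\x\ge\0$ the vector $\x^{[\alpha]}$ has components $x_i^\alpha$. The unit simplex is
$$\Delta:=\{\uu\in\R^n;\ \uu\ge\0,\ u_1+\cdots+u_n=1\}.$$

We write $T_{m,n}$ for the space of real tensors $\A=(a_{i_1\cdots i_m})$ with indices in $I_n$. A tensor is symmetric if permuting the indices does not change its entries. For $\x\in\R^n$, put
$$(\A\x^{m-1})_i:=\sum_{i_2,\dots,i_m=1}^n a_{ii_2\cdots i_m}x_{i_2}\cdots x_{i_m},\qquad \A\x^m:=\x^\top(\A\x^{m-1}).$$
These polynomials are homogeneous of degrees $m-1$ and $m$.

\begin{definition}
Let $\A\in T_{m,n}$ and $\q\in\R^n$.
\begin{itemize}
\item[(i)] The {\bf tensor complementarity problem} TCP$(\A,\q)$ asks for a vector $\x$ with
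$$\x\ge\0,\qquad \q+\A\x^{m-1}\ge\0,\qquad \x^\top(\q+\A\x^{m-1})=0.$$
Its solution set is denoted by $\SOL(\A,\q)$.
\item[(ii)] $\A$ is an {\bf R$_0$-tensor} if $\SOL(\A,\0)=\{\0\}$.
\item[(iii)] For $s\in\R$ and $t>0$, the corresponding {\bf level set} is
\begin{equation}\label{eq:gamma}
\Gamma(\q,s,t):=\{\x\ge\0;\ \q+\A\x^{m-1}\ge\0,\ \x^\top\q+t\A\x^m\le s\}.
\end{equation}
\end{itemize}
\end{definition}

Two nonnegative vectors have a nonnegative inner product, so
\begin{equation}\label{eq:sol}
\SOL(\A,\q)=\Gamma(\q,0,1).
\end{equation}

The next notions, from \cite{SQ14,SQ16a}, are needed only in Section 3.3.

\begin{definition}\label{def:ssp}
Let $\A\in T_{m,n}$.
\begin{itemize}
\item[(i)] $\A$ is {\bf strictly semi-positive} if every nonzero $\x\ge\0$ has an index $k$ with $x_k(\A\x^{m-1})_k>0$.
\item[(ii)] Suppose that $\mu\in\R$ and that some $\y\ge\0$ satisfies
$$\|\y\|_p=1,\qquad \A\y^m=\mu,\qquad \A\y^{m-1}\ge\mu\y^{[p-1]}.$$
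Then $\mu$ is a {\bf Pareto $H$-eigenvalue} of $\A$ if $p=m$, and a {\bf Pareto $Z$-eigenvalue} if $p=2$.
\end{itemize}
\end{definition}

\section{Solution set of the TCP$(\A,\q)$}

\subsection{R$_0$-tensors and boundedness of level sets}

\begin{theorem}[Song and Yu {\cite[Theorem 3.3]{SY}}]\label{th:main}
For $\A\in T_{m,n}$, the following are equivalent:
\begin{itemize}
\item[(i)] $\A$ is an R$_0$-tensor;
\item[(ii)] $\Gamma(\q,s,t)$ is bounded for all $\q\in\R^n$, $s\in\R$ and $t>0$;
\item[(iii)] $\SOL(\A,\q)$ is bounded for all $\q\in\R^n$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) $\Rightarrow$ (ii). By continuity and the compactness of $\Delta$, the minimum
\begin{equation}\label{eq:rho}
\rho_t(\A):=\min_{\uu\in\Delta}\max\{t\A\uu^m,\ -(\A\uu^{m-1})_1,\dots,-(\A\uu^{m-1})_n\}
\end{equation}
is attained. It is positive, because no $\uu\in\Delta$ belongs to $\Gamma(\0,0,1)=\{\0\}$. Write a nonzero $\x\in\Gamma(\q,s,t)$ as $r\uu$ with $r=\|\x\|_1$ and $\uu\in\Delta$. The inequalities in (\ref{eq:gamma}) become
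$$r^{m-1}\,t\A\uu^m\le \frac sr-\uu^\top\q,\qquad -r^{m-1}(\A\uu^{m-1})_i\le q_i\quad(i\in I_n).$$
Taking the largest of the left-hand sides, we get
\begin{equation}\label{eq:key}
\rho_t(\A)\,r^{m-1}\le\|\q\|_\infty+\frac{|s|}{r}.
\end{equation}
Hence $r\le1$ or $r^{m-1}\le(\|\q\|_\infty+|s|)/\rho_t(\A)$.

(ii) $\Rightarrow$ (iii). Apply (\ref{eq:sol}).

(iii) $\Rightarrow$ (i). By homogeneity, $\SOL(\A,\0)$ is a cone containing $\0$. Since it is bounded, it equals $\{\0\}$.
\end{proof}

The last two implications are as in \cite{SY}. The first one still rests on homogeneity and compactness, but the single minimum (\ref{eq:rho}) replaces the hypothesis of unboundedness, the divergent sequence, the convergent subsequence and the limits in the constraints. Apart from the existence of that minimum, every step is valid in any ordered field. The following example shows that some step beyond ordered-field arithmetic is unavoidable, because the theorem is false over $\mathbb{Q}$.

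\begin{example}
Let $\A\in T_{3,2}$ have $a_{111}=a_{211}=1$, $a_{122}=a_{222}=-2$ and no other nonzero entries. Then
$$\A\x^2=(x_1^2-2x_2^2)(1,1)^\top,\qquad \A\x^3=(x_1+x_2)(x_1^2-2x_2^2).$$
As $\sqrt2$ is irrational, $\0$ is the only rational solution of the TCP$(\A,\0)$. For $\q=(-1,-1)^\top$, every $\x\ge\0$ satisfying Pell's equation $x_1^2-2x_2^2=1$ solves the TCP$(\A,\q)$. The map $(x_1,x_2)\mapsto(3x_1+4x_2,\,2x_1+3x_2)$ preserves this equation, so iterating it from $(1,0)$ gives an unbounded set of integer solutions.
\end{example}

\subsection{Uniform bounds for solutions of the TCP$(\A,\q)$}

We now read off the known uniform versions of (iii) from (\ref{eq:key}). Put $\rho(\A):=\rho_1(\A)$. Note that (\ref{eq:rho}) makes sense and (\ref{eq:key}) holds for every tensor, since the R$_0$ property was used only for the sign of $\rho_t(\A)$.

\begin{corollary}\label{co:unif}
Let $\A\in T_{m,n}$ be an R$_0$-tensor and $0\le\varepsilon<\rho(\A)$. Suppose that each entry of $\B\in T_{m,n}$ differs from the corresponding entry of $\A$ by at most $\varepsilon$. Then $\B$ is an R$_0$-tensor, and for all $\q\in\R^n$ and $\x\in\SOL(\B,\q)$,
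\begin{equation}\label{eq:unif}
\|\x\|_1^{m-1}\le\frac{\|\q\|_\infty}{\rho(\A)-\varepsilon}.
\end{equation}
\end{corollary}

\begin{proof}
For $\uu\in\Delta$, the numbers $(\B-\A)\uu^m$ and $((\B-\A)\uu^{m-1})_i$ are convex combinations of entries of $\B-\A$. Thus $\rho(\B)\ge\rho(\A)-\varepsilon>0$, and (\ref{eq:key}) for $\B$ with $s=0$, $t=1$ gives (\ref{eq:unif}). The case $\q=\0$ shows that $\B$ is an R$_0$-tensor.
\end{proof}

This contains the openness and local boundedness results of Hieu \cite[Proposition 3.1, Theorem 3.1]{H}. It also gives the boundedness result of Gowda \cite[Proposition 2.1]{G}. Indeed, let $P$ be a polynomial map of degree at most $m-2$. A solution $\x$ of the complementarity problem for $\A\x^{m-1}+P(\x)+\q$ lies in $\SOL(\A,\q+P(\x))$, so
$$\rho(\A)\|\x\|_1^{m-1}\le\|\q\|_\infty+C(1+\|\x\|_1)^{m-2}$$
with $C$ depending only on $P$. This bounds $\x$ uniformly for $\q$ in a bounded set.

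Equality can occur in (\ref{eq:unif}). If all entries of $\A$ equal $1$ and $\q=(-1,\dots,-1)^\top$, then $\rho(\A)=1$ and $\SOL(\A,\q)=\Delta$.

\subsection{Bounds for strictly semi-positive tensors}

The remaining boundedness results of \cite{SY} involve the constants
$$\beta(\A):=\min_{\y\ge\0,\ \|\y\|_\infty=1}\ \max_{i\in I_n}y_i(\A\y^{m-1})_i,\qquad
\lambda_p(\A):=\min_{\y\ge\0,\ \|\y\|_p=1}\A\y^m.$$
We claim no new idea for these results. The estimates below are those of \cite{SY}, and the first-order argument is that of Song and Qi \cite{SQ16a,SQ16b}, written out so that no lemma has to be quoted.

\begin{theorem}[Song and Yu {\cite[Theorems 3.6--3.8]{SY}}]\label{th:ssp}
Let $\A\in T_{m,n}$ be strictly semi-positive and $\x\in\SOL(\A,\q)$.
\begin{itemize}
\item[(i)] We have $\beta(\A)>0$ and $\|\x\|_\infty^{m-1}\le\|(-\q)_+\|_\infty/\beta(\A)$.
\item[(ii)] If $\A$ is symmetric and $p\in\{m,2\}$, then $\lambda_p(\A)>0$ and
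$$\|\x\|_p^{m-1}\le\frac{\|(-\q)_+\|_{p/(p-1)}}{\lambda_p(\A)}.$$
Moreover, $\lambda_m(\A)$ is the least Pareto $H$-eigenvalue of $\A$, and $\lambda_2(\A)$ is its least Pareto $Z$-eigenvalue.
\end{itemize}
\end{theorem}

\begin{proof}
Complementarity gives $x_i(\A\x^{m-1})_i=-x_iq_i\le x_i((-\q)_+)_i$ for each $i$. Take the maximum over $i$, or sum over $i$ and use H\"older's inequality. By homogeneity,
$$\beta(\A)\|\x\|_\infty^m\le\|\x\|_\infty\|(-\q)_+\|_\infty,\qquad
\lambda_p(\A)\|\x\|_p^m\le\|\x\|_p\|(-\q)_+\|_{p/(p-1)}.$$
Since $\beta(\A)$ is the minimum of a positive continuous function on a compact set, (i) follows.

Now let $\A$ be symmetric, and let $\uu$ attain $\lambda:=\lambda_p(\A)$. The function $\A\y^m-\lambda\|\y\|_p^m$ is nonnegative for $\y\ge\0$ and vanishes at $\uu$. Its gradient at $\uu$ is $m\w$, where $\w=\A\uu^{m-1}-\lambda\uu^{[p-1]}$. Hence $\w\ge\0$ and $u_kw_k=0$ for every $k$. So $\lambda u_k^p=u_k(\A\uu^{m-1})_k$, which is positive for some $k$, and therefore $\lambda>0$. Since $\w\ge\0$, the number $\lambda$ satisfies Definition \ref{def:ssp}(ii). Any $\mu$ satisfying that definition with the same $p$ has $\mu=\A\y^m\ge\lambda$.
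\end{proof}

\section{Perspectives}

Inequality (\ref{eq:key}) reduces bounding the level sets to bounding $\rho_t(\A)$ from below. This suggests two questions.
\begin{itemize}
\item[(i)] For which classes of structured tensors can a useful positive lower bound for $\rho(\A)$ be read from the entries?
\item[(ii)] By Corollary \ref{co:unif}, $\rho(\A)$ is at most the entrywise distance from an R$_0$-tensor $\A$ to the set of tensors that are not R$_0$. When are the two numbers equal?
\end{itemize}

\section{Conclusions}

We have proved the equivalence of the R$_0$ property, the boundedness of the level sets and the boundedness of the solution sets from the single inequality (\ref{eq:key}). The only analytic fact used is that a continuous function attains its minimum on the simplex. The inequality also supplies a radius for each level set, and it gives the known uniform boundedness results without any further compactness argument.

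\end{document}
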